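# A Sharp Threshold for Spurious Local Minima in Gaussian Quadratic Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares loss associated with $m$ quadratic measurements $z^*A_iz$ of a vector $z\in\mathbb C^n$, where the $A_i$ are independent Hermitian Gaussian matrices. This loss is known to have no spurious local minima when $m\ge Cn$. We determine where such minima first appear. Fix the signal, let $m=2n-\kappa\sqrt n$, and put $\kappa_*=2\sqrt{\log_3 2}=1.588\ldots$. If $\kappa>\kappa_*$, then with high probability every local minimum is a solution and every saddle point is strict. If $0<\kappa<\kappa_*$, then with high probability there are $\exp\big(n(\log2-\frac{\kappa^2}{4}\log 3+o(1))\big)$ spurious local minima. Exponentially many remain up to $m=2n+o(n/\log n)$. We also show that identifiability does not make the landscape benign. For $4n-4\le m\le 8n$ the measurements determine every signal up to phase, yet with high probability the loss of some signal has a spurious local minimum.

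## I. Introduction

Systems of quadratic equations model phase retrieval, state estimation in power networks, and several problems of distance geometry. Given Hermitian matrices $A_1,\dots,A_m$ and the measurements $c_i=z^*A_iz$ of an unknown vector $z\in\mathbb C^n$, the *quadratic feasibility problem* is

$$\text{find } x\in\mathbb C^n\ \text{ such that }\ x^*A_ix=c_i,\qquad i=1,\dots,m. \tag{P1}$$

It is commonly attacked by applying a local method to

$$\min_{x\in\mathbb C^n} f(x),\qquad f(x)=\frac1m\sum_{i=1}^m(x^*A_ix-c_i)^2. \tag{P2}$$

Thaker, Dasarathy and Nedić [1] showed that $m\ge Cn$ Gaussian matrices make (P1) identifiable and the landscape of (P2) benign. Their constants are unspecified, which leaves two questions. At which sample size do spurious minima occur? Do they disappear as soon as the problem becomes identifiable?

We locate their first appearance to second order, count them, and answer the second question in the negative. Together with [1], our results show that the landscape is not monotone in $m$. It is benign for small $m$, then has exponentially many spurious minima, and is benign again for large $m$.

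The threshold has a short explanation. At a critical point with nonzero residual $r$, the Jacobian of the system has a kernel of dimension at least $k=2n-m$ modulo phase. On this kernel the Hessian is a multiple of $\sum_i r_iA_i$, which behaves like a real symmetric Gaussian matrix. Such a matrix is definite with probability about $3^{-k^2/4}$. There are about $2^n$ candidate points, and the two quantities balance at $k=\kappa_*\sqrt n$. Most of our work goes into showing that these rare points occur in almost every instance, and not only in expectation.

Section II describes the results and Section III discusses earlier work. Section IV states the properties of the quadratic mapping that we need. Section V derives the landscape theorems from them. The lemmas are proved in the appendices.

## II. Main Results

### A. Notation

We regard $\mathbb C^n$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}x^*y$. For vectors in $\mathbb C^n$, the symbols $u^\perp$ and $\{u,u'\}^\perp$ denote *complex* orthogonal complements. The space $\mathbf H_n$ of Hermitian matrices carries the inner product $\operatorname{tr}XY$.

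A GUE matrix is a standard Gaussian vector of $\mathbf H_n$, as in [1]. A GOE matrix is a standard Gaussian vector in the space of real symmetric matrices. Throughout, $A_1,\dots,A_m$ are independent GUE matrices and $\|z\|=1$.

For a tuple $B\in\mathbf H_n^p$ and $\lambda\in\mathbb R^p$ we write

$$\mathcal M_B(x)=(x^*B_ix)_i,\qquad B_\lambda=\sum_i\lambda_iB_i,\qquad \lambda\otimes X=(\lambda_iX)_i.$$

The norm $\|\cdot\|$ is the operator norm for a matrix and the Euclidean norm for a vector or tuple. For a real subspace $K$, $S|_K$ is the quadratic form $v\mapsto v^*Sv$ on $K$. For $v\in u^\perp$ we put $u\vee v=(uv^*+vu^*)/\sqrt2$. The constants $C,\gamma>0$ do not depend on $n$ and may change from line to line. We always take $n$ large.

A point is *spurious* if $\nabla f=0$, $\nabla^2f\succeq0$ and $f>0$ there. We let $\mathcal N$ be the number of spurious points modulo phase, and call the landscape *benign* if $\mathcal N=0$. Finally,

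$$\Sigma(\kappa)=\log2-\frac{\kappa^2}{4}\log3,\qquad \kappa_*=2\sqrt{\log_32},$$

so that $\Sigma(\kappa_*)=0$.

### B. Main Results

**Theorem 1 (sketch).** *Fix $z$ and let $m=2n-\kappa\sqrt n$. With high probability, the landscape is benign if $\kappa>\kappa_*$, and it has $e^{n(\Sigma(\kappa)+o(1))}$ spurious local minima if $0<\kappa<\kappa_*$.*

In the benign range, gradient flow solves (P1) from almost every initial point. The signal itself is not identifiable there. Our second result concerns a range in which all signals are identifiable.

**Theorem 2 (sketch).** *If $4n-4\le m\le8n$, then $\mathcal M_A$ is almost surely injective modulo phase, but with high probability some signal has a loss with a spurious local minimum.*

Thus a landscape that is benign for all signals requires more than twice the $4n-4$ measurements that suffice for identifiability.

The minima constructed for Theorem 1 have polynomially small loss, and we do not claim that they attract a randomly initialized method. The signal in Theorem 2 depends on the matrices. We do not locate the second transition, at which the landscape becomes benign again.

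## III. Related Work

Wang and Xu [2] proved that $4n-4$ generic Hermitian matrices give an injective mapping. Huang, Gupta and Dokmanić [3] analyzed spectrally initialized gradient descent with $O(n)$ Gaussian matrices. Benign landscapes follow from isometry properties in [1], [4], and the sharp restricted isometry constant at rank one was found in [5]. See [6] for recent guarantees beyond restricted isometry. For Gaussian matrices these results give sufficient sample sizes. The counterexample in [5] is a specially constructed mapping.

The closest work is that of Montanari and Subag [7]. Their Hessian descent algorithm solves $d-C\sqrt{d\log d}$ random homogeneous equations of moderate degree in $d$ real unknowns. We take from them the idea of seeking negative curvature in the kernel of the Jacobian. For the landscape of (P2), Theorem 1 identifies the surplus of unknowns that is needed, with no logarithm and with the exact constant. It gives no running time bound.

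The mean number of real solutions of random systems was computed by Shub and Smale [8]. Subag [9] proved concentration, and the factor $(1+q^2)^{-1}$ in our second moment also appears in his. The Kac–Rice method for random landscapes is developed in [10]. It has recently been applied to phase retrieval and other empirical risks in [11], [12], and [13] counts stationary points of random least-squares losses by methods of physics. These works treat the regime where the ratio of equations to unknowns is fixed.

Our existence proofs compare a planted law with the Gaussian law, in the spirit of [14]. The use of concentration to amplify a second moment bound, in Appendix C, goes back to Frieze [15].

## IV. Properties of the Quadratic Mapping

Let $\pi_k$ be the probability that a $k\times k$ GOE matrix is positive semidefinite. We use the formula of Dean and Majumdar [16],

$$\pi_k=3^{-(1+o(1))k^2/4}. \tag{1}$$

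See [17] for the rigorous asymptotics of the underlying Coulomb gas with a hard wall. The first lemma transfers (1) to Hermitian forms.

**Lemma 1.** *Let $S$ be a GUE matrix on $\mathbb C^{n-2}$ and let $K$ be a real subspace of large dimension $k$.*

1. *We have $\mathbb P(\lambda_{\max}(S|_K)\le1)\le e^{-\gamma k^2}$.*
2. *Let $K$ be uniformly distributed and independent of $S$, with $n^{0.4}\le k\le n^{0.55}$. Outside an event for $K$ of probability $e^{-\gamma n^{1.2}}$, we have $\mathbb P(S|_K\preceq0\mid K)\le3^{-(1-o(1))k^2/4}$.*

To produce spurious minima, we look for points where a homogeneous system nearly vanishes but has no zero nearby. Put $a=n^{-15}$.

**Definition 1.** A unit vector $u$ is an *exact trap* of $B\in\mathbf H_n^p$ if $\|\mathcal M_B(u)\|\le a$ and

$$\|\mathcal M_B(u+v)\|\ge\frac{a+\|v\|^2/4}{\sqrt2}\qquad\text{for all }v\in u^\perp\text{ with }\|v\|\le n^{-7}.$$

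It is a *trap* of $B$ if it is an exact trap of a tuple within distance $n^{-17}$ of $B$.

The next lemma is the main technical result. It says that traps are numerous and well spread. We write $q=|u^*u'|$.

**Lemma 2.** *Let $k/\sqrt n\to\kappa\in(0,\kappa_*)$ and $2n-k-1\le p\le2n+o(n/\log n)$. Let $B$ consist of $p$ independent GUE matrices. For every $\epsilon>0$ there are $\delta>0$ and a unitarily invariant event of probability $1-o(1)$ on which the traps of $B$ carry a measure $\zeta$, of mass in $[1/2,2]$, with*

$$\zeta^{\otimes2}\{q>n^{-0.2}\}=o(1),\qquad \zeta^{\otimes2}\{q>1-\delta\}\le e^{-n(\Sigma(\kappa)-\epsilon)}.$$

In the identifiable range we instead use two orthogonal vectors with close measurements.

**Lemma 3.** *Let $4n-4\le m\le8n$. With probability at least $1-e^{-\gamma n}$ there are unit vectors $x,z$ with $x^*z=0$ such that*

$$\|\mathcal M_A(y)-\mathcal M_A(z)\|>\|\mathcal M_A(x)-\mathcal M_A(z)\|\quad\text{whenever }|x^*y|^2=\|y\|^2/2.$$

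Lemmas 1, 2 and 3 are proved in Appendices A, B and C, respectively.

## V. The Optimization Landscape

The upper bound on $\mathcal N$ comes from the following first moment estimate, proved in Appendix A.

**Lemma 4.** *Fix $z$ and let $m\ge2$. Almost surely every spurious point is a strict local minimum modulo phase. If $k=2n-m\ge\kappa_0\sqrt n$ for a fixed $\kappa_0>0$, there is an event $\mathcal E$ of probability at least $1-e^{-\gamma n}$ such that*

$$\mathbb E[\mathcal N1_{\mathcal E}]\le\begin{cases}2^n\,3^{-(1-o(1))k^2/4},&k\le n^{0.55},\\ e^{-n},&k>n^{0.55}.\end{cases}$$

**Theorem 1.** *Let $z$ be a unit vector independent of the GUE matrices $A_i$. Suppose that*

$$2\le m\le2n+o(n/\log n),\qquad \frac{(2n-m)_+}{\sqrt n}\to\kappa\in[0,\infty].$$

1. *If $\kappa>\kappa_*$, the landscape is benign with probability at least $1-e^{-\gamma n}$.*
2. *If $\kappa<\kappa_*$, then $\mathbb P\big(\mathcal N\ge e^{n(\Sigma(\kappa)-\epsilon)}\big)\to1$ for every $\epsilon>0$.*
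3. *If $0<\kappa<\kappa_*$, then $n^{-1}\log\mathcal N\to\Sigma(\kappa)$ in probability.*

*Proof.* Part 1 and the upper bound in part 3 follow from Lemma 4 and Markov's inequality.

For part 2 we apply Lemma 2 with $p=m-1$. If $\kappa>0$ we take $k=2n-m$. If $\kappa=0$ we take $k=\lceil\kappa'\sqrt n\rceil$ with $\kappa'>0$ arbitrarily small, and use the continuity of $\Sigma$.

*Separating the data.* An orthogonal transformation of the equations does not change $f$. Conditionally on $c$, we may therefore assume that $c=\|c\|e_m$. Then $B=(A_1,\dots,A_{m-1})$ consists of GUE matrices conditioned on $z^*B_iz=0$, and

$$A_m=G+(\|c\|-z^*Gz)zz^*$$

for a GUE matrix $G$ independent of $B$. With probability $1-o(1)$ we have $A_m\succeq G$ and $\|A_m\|\le n$.

*Removing the conditioning.* Let $\theta=1-n^{-40}$ and $\tilde B=\sqrt\theta B+\sqrt{1-\theta}\,G'$, where $G'$ is an independent GUE tuple. With probability $1-o(1)$ we have $\|\tilde B-B\|\le n^{-17}$.

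Average the law of $\tilde B$ over a uniform $z$. By the equality case of Lemma 5 and by (5), both in Appendix B, its density relative to the GUE law has second moment

$$(n-1)\int_0^1\frac{(1-t)^{n-2}}{(1-\theta^2t^2)^{p/2}}\,dt\le(n-1)\int_0^1\frac{e^{o(n)t^2}}{(1+t)^{n-2}}\,dt=O(1).$$

The probability of a unitarily invariant event does not depend on $z$. By Cauchy–Schwarz, $\tilde B$ therefore has the measure $\zeta$ of Lemma 2 with probability $1-o(1)$.

*Selecting traps.* Let $\mathcal T$ be the set of traps of $\tilde B$ with $u^*Gu\ge1$. The standard normal variables $u^*Gu$ and $u'^*Gu'$ have correlation $q^2$. Given $\zeta$, the variable $\zeta(\mathcal T)$ thus has mean at least $0.07$ and variance $o(1)$. So $\zeta(\mathcal T)\ge0.05$ with probability $1-o(1)$.

Choose a maximal subset of $\mathcal T$ with pairwise angles $\arccos q\ge\sqrt\delta/2$, and let $N$ be its size. It partitions $\mathcal T$ into $N$ cells, within each of which $q>1-\delta$. Cauchy–Schwarz gives

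$$0.05^2\le N\,e^{-n(\Sigma(\kappa)-\epsilon)}.$$

*From traps to minima.* For $u\in\mathcal T$, consider the disc $\{u+v:v\in u^\perp,\ \|v\|\le n^{-7}\}$. The function $\|\mathcal M_B\|$ is at least $a/2$ on the disc, at most $2a$ at its center, and at least $n^{-14}/8$ on its boundary. The function $x^*A_mx$ stays within a factor $2$ of $u^*A_mu\ge1$. Hence the scale invariant ratio

$$\mathcal R(x)=\|\mathcal M_B(x)\|/x^*A_mx$$

has a positive local minimum in the interior of the disc. Whenever $x^*A_mx>0$,

$$\min_{t>0}f(tx)=\frac{\|c\|^2}{m}\cdot\frac{\mathcal R(x)^2}{1+\mathcal R(x)^2}.$$

A multiple of that minimizer is therefore a spurious local minimum of $f$. The $N$ selected traps give distinct minima modulo phase. Since $\epsilon$ is arbitrary, part 2 follows. ∎

**Theorem 2.** *Let $4n-4\le m\le8n$. Almost surely $\mathcal M_A$ is injective modulo phase. With probability at least $1-e^{-\gamma n}$ there is a unit vector $z$ for which (P2) has a spurious local minimum.*

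*Proof.* Injectivity for generic Hermitian matrices with $m\ge4n-4$ is proved in [2]. It implies that $\mathcal M_A$ vanishes only at $0$, so $f$ is coercive.

Take $x,z$ from Lemma 3 and minimize $f$ over the closed cone $\{y:|x^*y|^2\ge\|y\|^2/2\}$. Every boundary point has larger loss than $x$, so the minimizer is an interior point. The cone contains no nonzero multiple of $z$. By injectivity, the minimum is positive. ∎

**Corollary 1.** *In case 1 of Theorem 1, with probability at least $1-e^{-\gamma n}$, gradient flow on $f$ converges to a solution of (P1) from almost every initial point.*

*Proof.* By parametric transversality, $0$ is almost surely a regular value of $\mathcal M_A$ on $\mathbb C^n\setminus\{0\}$. Homogeneity and compactness then give $\|\nabla f\|\ge\sigma\sqrt f$, for some $\sigma>0$, on the part of $\{f\le f(x_0)\}$ outside a large ball. The trajectory from $x_0$ has length at most $2\sqrt{f(x_0)}/\sigma$ in that region, so it is bounded. It converges by Łojasiewicz's theorem. By the center-stable manifold theorem, only a null set of trajectories converges to points with a direction of negative curvature. Theorem 1 completes the proof. ∎

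## Appendix A: The First Moment

### A. Proof of Lemma 1

Let the columns of $V$ be a real orthonormal basis of $K$. Then $V^*V=I+\mathsf i\Omega$, with $\Omega$ real and antisymmetric. For real symmetric $X$, the variable $\langle S|_K,X\rangle$ has variance

$$\|VXV^*\|_F^2=\|X\|_F^2-\operatorname{tr}(X\Omega X\Omega)\in(1\pm\|\Omega\|^2)\|X\|_F^2. \tag{2}$$

An antisymmetric form vanishes on some subspace of dimension $j\ge k/2$. By (2), $S$ restricts there to a GOE matrix $X$. The Frobenius norm of the positive part of $X$ is 1-Lipschitz and has second moment $j(j+1)/4$. It is at most $\sqrt j$ if $\lambda_{\max}(X)\le1$. Gaussian concentration gives part 1.

In part 2, $\|\Omega\|_F$ is a 2-Lipschitz function of $V$, and $\mathbb E\|\Omega\|_F^2\le k^2/n$. By concentration on the orthogonal group, $\|\Omega\|_F\le n^{0.1}$ outside an event of probability $e^{-\gamma n^{1.2}}$. Then $K$ has a subspace of dimension $j\ge k-n^{0.3}$ on which $\|\Omega\|\le n^{-0.05}$.

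By (2), the density of the restriction of $S$ to that subspace is at most $e^{o(k^2)}$ times the density of a scalar multiple of a GOE matrix. Semidefiniteness is scale invariant, so (1) gives the claim. ∎

### B. Proof of Lemma 4

With $r=c-\mathcal M_A(x)$,

$$\tfrac m4\nabla f(x)=-A_rx,\qquad \tfrac m4\nabla^2f(x)[v,v]=2\sum_i\langle v,A_ix\rangle^2-v^*A_rv. \tag{3}$$

The only critical points in $\mathbb Cz$ are the solutions and the origin, and the origin has negative curvature along $z$. Spurious points therefore correspond to zeros of the Gaussian field

$$(x,r)\mapsto\big((\langle A_i,E\rangle-r_i)_i,\ A_rx\big),\qquad E=zz^*-xx^*.$$

Here $r\ne0$, and $x\notin\mathbb Cz$ is taken modulo phase. The second component lies in the tangent space $T=\{v:\langle v,\mathsf ix\rangle=0\}$, which has dimension $2n-1$.

The covariance of the field is nondegenerate, because $E$ is not of the form $xv^*+vx^*$. By parametric transversality, its zeros are almost surely nondegenerate. At a zero, its Jacobian determinant is $\pm\det H$, where $H$ is the Hessian in (3) restricted to $T$. This proves the first assertion.

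*Excluding very small points.* Let $\mathcal E=\{\|A\|\le n^2,\ \|c\|\ge e^{-n}\}$, and write $x=\sqrt s\,u$ with $\|u\|=1$. At a critical point, $z^*A_rz=\langle r,c\rangle=\|r\|^2$. Testing (3) with $v=z$ at a spurious point gives $\|r\|^2\le2s\|A\|^2$. Hence $\|c\|\le(\sqrt{2s}+s)\|A\|$, and $s\ge e^{-3n}$ on $\mathcal E$.

*The Kac–Rice formula.* Put $t=|u^*z|$ and $\Delta^2=\|E\|_F^2=1-2st^2+s^2$. Then

$$\Delta\ge s-1,\qquad \max(1,s)/\Delta\le(1-t^4)^{-1/2}. \tag{4}$$

Write $r=\tau\lambda$ with $\|\lambda\|=1$, and let $S=A_\lambda$. The density of the field at zero is the product of three factors:

- The $m-1$ components orthogonal to $\lambda$ give $(2\pi\Delta^2)^{-(m-1)/2}$.
- The equation $\tau\sqrt s\,Su=0$ gives at most $(\pi\tau^2s)^{-(2n-1)/2}$.
- Given $Su=0$, the matrix $S$ is GUE on $u^\perp$. The last factor is the density of $z^*Sz$ at $\tau$.

We apply the Kac–Rice formula [18] in polar coordinates for $x$ and $r$. The projective space has volume $\pi^{n-1}/(n-1)!$. Integrating over $\tau$ removes the conditioning on $z^*Sz$. We obtain

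$$\mathbb E[\mathcal N1_{\mathcal E}]\le\Lambda_n\,\mathbb E_u\int_{e^{-3n}}^\infty\Delta^{-(m-1)}\,\mathbb E\big[\tau^{-k}\det H\,;\ \tau>0,\ H\succeq0\big]\frac{ds}s,$$

where $u$ is uniform and, by Stirling's formula,

$$\Lambda_n=\frac{\pi^{n-1}}{(n-1)!}\cdot\frac{|\mathbb S^{m-1}|}{(2\pi)^{(m-1)/2}\,\pi^{(2n-1)/2}}=2^n\Big(\frac e{2n}\Big)^{2n}e^{O(k\log n)}.$$

In the inner expectation, $S$ is GUE on $u^\perp$, $\tau=z^*Sz$, and

$$H[v,v]=s\|Jv\|^2-\tau\,v^*Sv.$$

The matrix $J:T\to\mathbb R^{m-1}$ is independent of $S$. Its rows are independent copies of $v\mapsto\sqrt2\langle v,A_1u\rangle$ conditioned on $\langle A_1,E\rangle=0$. Their covariance is at most $I+uu^\top$, and their variance along $u$ is at most $2/\Delta^2$. They are standard Gaussian on $W=\{u,z\}^\perp$. So $K=\ker J$ has dimension $k$, and $K\cap W$ is uniform of dimension $k-3$.

*The determinant.* Let $\chi=\min\{1,\|Ju\|/\sigma_{\min}(J)\}$, where $\sigma_{\min}$ is the least nonzero singular value. This bounds the distance from $u$ to $K$. Since $Su=0$, the least eigenvalue of $-S|_K$ is at most $\|S\|\chi$. If $H\succeq0$, then $S|_K\preceq0$, and Fischer's inequality gives

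$$\tau^{-k}\det H\le\|S\|^k\,\chi\,\det(sJJ^\top+\tau\|S\|I).$$

The mean of an inverse Wishart matrix gives $\mathbb E\sigma_{\min}(J)^{-2}\le m$. Hence $\mathbb E\chi^3\le\min(1,4n/\Delta)$. The right side of the last display is always at most

$$\max(1,s)^{m-1}\,\chi\,(1+\|J\|^2+\|S\|^2)^{2n}.$$

By Hölder's inequality and (4), an event of probability $\varepsilon$ therefore contributes at most $\varepsilon^{1/3}e^{O(n\log n)}w(s,t)$ to the integrand, where

$$w(s,t)=(1-t^4)^{-(m-1)/2}\min(1,4n/\Delta)^{1/3}.$$

The variable $t^2$ has density $(n-1)(1-t^2)^{n-2}$, and $(m-1)/2\le n-2$. Thus $\mathbb E_u\int w\,ds/s=O(n^2)$. If $k>n^{0.55}$, Lemma 1(1) now finishes the proof.

*The range $k\le n^{0.55}$.* We may discard events of probability $e^{-\gamma n^{1.2}}$. So assume that $\|S\|\le n^{0.6}$, and that $K\cap W$ satisfies the conclusion of Lemma 1(2).

By Szarek's theorem [19], for $j\le d/2$ the $j$-th smallest singular value of a $d\times d$ standard Gaussian matrix is at most $Cj/\sqrt d$, except with probability $Ce^{-\gamma j^2}$. Complete $J|_W$ to a square matrix and take $j=\lceil n^{0.6}\rceil$. This gives a $j$-dimensional subspace, independent of $S$, on which $\|Jv\|^2\le Cn^{0.2}\|v\|^2$.

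By Lemma 1(1), we may assume that this subspace contains a unit vector with $v^*Sv\ge1$. Then $H\succeq0$ forces $\tau\le Cn^{0.2}s$, and

$$\tau^{-k}\det H\le s^{m-1}n^k\,\chi\,\det(JJ^\top+Cn^{0.8}I).$$

The last determinant has $L^2$ norm at most $(2n/e)^{2n}e^{o(n)}$. Indeed, for any fixed $\varepsilon>0$ it is stochastically dominated by $2\det(GG^\top+\varepsilon nI)$, with $G$ standard Gaussian of size $2n\times2n$. The logarithm of this quantity is $O(\varepsilon^{-1/2})$-Lipschitz in $G$. By the Marchenko–Pastur law its mean is $2n(\log 2n-1+o_\varepsilon(1))$, where $o_\varepsilon(1)\to0$ as $n\to\infty$ and then $\varepsilon\to0$.

Conditionally on $J$, the event $S|_K\preceq0$ has probability at most $3^{-(1-o(1))k^2/4}$. We multiply these bounds by $\Lambda_n$ and integrate as before. All factors $e^{o(n)}$ are absorbed because $k^2\ge\kappa_0^2n$. ∎

## Appendix B: Existence of Traps

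We prove Lemma 2. Let $p_0=2n-k-1\le p$ and $\theta=1-n^{-40}$. By convexity,

$$-\log(1-\theta^2t)\le40\,t\log n,\qquad 0\le t\le1. \tag{5}$$

### A. A planted law

Let $Y=I+Y_0$, where $Y_0$ is a $k\times k$ GOE matrix conditioned on $0\preceq Y_0\preceq6\sqrt k\,I$.

This event has probability at least $\pi_k/2$. To see this, condition only on $Y_0\succeq0$. The law of $\|Y_0\|_F$ is unchanged, so the mean is a scalar matrix of norm at most $\sqrt{(k+1)/2}$. Hargé's inequality [20] says that conditioning a centered Gaussian on a convex set, and then recentering, cannot increase the mean of a convex function. Thus $\mathbb E\|Y_0\|\le3\sqrt k$, and Markov's inequality gives the claim.

For $\omega=(u,\lambda)$, with unit vectors $u\in\mathbb C^n$ and $\lambda\in\mathbb R^{p_0}\subset\mathbb R^p$, define a law $Q_\omega$ on $\mathbf H_n^p$ as follows.

1. The components of $B$ orthogonal to $\lambda$ are independent GUE matrices conditioned to be orthogonal to $uu^*$. They determine the uniformly distributed $k$-dimensional space
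$$K=\{v\in u^\perp:\langle B_\nu,u\vee v\rangle=0\text{ for all }\nu\in\mathbb R^{p_0}\cap\lambda^\perp\}.$$
Define $V$ and $\Omega$ as in Appendix A. Call $K$ *good* if $\|\Omega\|\le n^{-1/5}$. A net argument shows that this fails with probability at most $e^{Ck-\gamma n^{0.6}}$.

2. If $K$ is good, let $\mathcal L$ be the span of $I$, of all $uv^*+vu^*$ with $v\in\mathbb C^n$, and of $\operatorname{Sym}K=\operatorname{span}\{vv^*:v\in K\}$. Draw $Y$ independently and put
$$\mu=\mu(Y)=VYV^*-\frac{\operatorname{tr}Y}{n-1}(I-uu^*).$$
If $K$ is not good, omit $\operatorname{Sym}K$ from $\mathcal L$ and put $\mu=0$.

3. Let $B_\lambda$ be $aI+\mu$ plus an independent standard Gaussian vector of $\mathcal L^\perp$.

The matrix $\mu$ is traceless. This will cancel a term of constant order in the second moment.

*The vector $u$ is an exact trap with probability $1-o(1)$.* With this probability $K$ is good, $\|B\|\le n^2$, and the Gaussian matrix defining $K$ has least nonzero singular value at least $1/n$. Then $B_\lambda u=au$ and $\mathcal M_B(u)=a\lambda$. Also

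$$B_\lambda|_K=aI+Y+\Omega^\top Y\Omega-\tfrac{\operatorname{tr}Y}{n-1}I\succeq\tfrac12I.$$

Let $v\in u^\perp$ with $\|v\|\le n^{-7}$. The $\lambda$-component of $\mathcal M_B(u+v)$ is $a+v^*B_\lambda v$. If $\operatorname{dist}(v,K)\le n^{-3}\|v\|$, this is at least $a+\|v\|^2/4$. Otherwise it is at least $a-n^2\|v\|^2$, while the component orthogonal to $\lambda$ has norm at least $n^{-4}\|v\|-n^2\|v\|^2$. In both cases the two quantities sum to at least $a+\|v\|^2/4$, as required.

*The cost of planting $Y$.* Let $\bar Q_\omega$ be the law obtained by treating every $K$ as not good. Under $\bar Q_\omega$, given a good $K$, the projection of $B_\lambda$ on the full space $\mathcal L$ is $aI+\mu(X)$, where $X$ has density proportional to $e^{-\|\mu(X)\|_F^2/2}$. By (2),

$$\|\mu(X)\|_F^2=\|VXV^*\|_F^2-\frac{(\operatorname{tr}X)^2}{n-1}=(1+o(1))\|X\|_F^2.$$

The law of $Y$ is supported on $\|Y\|\le7\sqrt k$, and has density at most $2e^{\operatorname{tr}Y}/\pi_k$ relative to the GOE. Therefore

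$$Q_\omega\le3^{k^2/4}e^{o(n)}\,\bar Q_\omega. \tag{6}$$

*Smoothing.* Let $Z_\omega$ be the density, relative to the GUE law, of $\sqrt\theta B+\sqrt{1-\theta}\,G$, where $B\sim Q_\omega$ and $G$ is an independent GUE tuple. Under this law $u$ is a trap with probability $1-o(1)$. Let $Z=\mathbb E_\omega Z_\omega$, with $\omega$ uniform. We will show that $\mathbb EZ^2\to1$.

### B. A formula for the second moment

Let $M_\theta(b,b')$ be the density of a pair of standard Gaussian vectors with coordinatewise correlation $\theta$, relative to an independent pair. By the semigroup property,

$$\mathbb E[Z_\omega Z_{\omega'}]=\iint M_\theta\,dQ_\omega\,dQ_{\omega'}.$$

For subspaces with orthogonal projections $\Pi,\Pi'$, put $D=\det(I-\theta^2\Pi\Pi'\Pi)^{-1/2}$.

**Lemma 5.** *Let $b,b'$ be independent standard Gaussian vectors conditioned on $\Pi b=w$ and $\Pi'b'=w'$. Then*

$$\mathbb EM_\theta(b,b')\le De^{\theta\langle w,w'\rangle},$$

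*with equality if $w=w'=0$. Moreover $\log D\le20\log n\cdot\operatorname{tr}\Pi\Pi'$, and adding one dimension to either subspace multiplies $D$ by at most $n^{20}$.*

*Proof.* The expectation is the joint density of the two projections of a correlated pair, divided by the product of their marginals. In principal bases this is a product of factors

$$(1-r^2)^{-1/2}\exp\frac{2rxy-r^2x^2-r^2y^2}{2(1-r^2)}\le(1-r^2)^{-1/2}e^{rxy},$$

where $r$ is $\theta$ times a principal cosine. The other claims follow from (5) and from interlacing. ∎

Fix $\omega,\omega'$, with phases chosen so that $u^*u'=q$. Put $\rho=\langle\lambda,\lambda'\rangle$, $\Lambda=\operatorname{span}(\lambda,\lambda')$ and $W=\{u,u'\}^\perp$. Primes refer to the second copy throughout.

The kernel $M_\theta$ factors over $\Lambda$ and $\Lambda^\perp$. The components in $\Lambda^\perp$ contribute $(1-\theta^2q^4)^{-(p-2)/2}$. After tilting by their factor of $M_\theta$, they are $\theta$-correlated GUE pairs conditioned on $u^*B_\nu u=u'^*B'_\nu u'=0$. Those in $\mathbb R^{p_0}\cap\Lambda^\perp$ define kernels $K_+\supset K$ and $K'_+\supset K'$ of dimension $k+1$.

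Now let $\nu\in\Lambda$ be a unit vector orthogonal to $\lambda$. The functional $v\mapsto\langle B_\nu,u\vee v\rangle$ on $K_+$ is represented by a standard Gaussian vector $h\in K_+$, and $K$ is its kernel. Given $(K_+,h,Y)$, the two components in $\Lambda$ are standard Gaussian, conditioned to have projection $w$ on $\mathcal H$, where

$$\mathcal H=\lambda\otimes\mathcal L\ \oplus\ \nu\otimes(\mathbb Ruu^*\oplus u\vee K_+),\qquad w=\lambda\otimes(aI+\mu)+\nu\otimes(u\vee h).$$

Lemma 5 gives

$$\mathbb E[Z_\omega Z_{\omega'}]\le(1-\theta^2q^4)^{-(p-2)/2}\ \widehat{\mathbb E}\big[D(\mathcal H,\mathcal H')\,e^{\theta\langle w,w'\rangle}\big]. \tag{7}$$

Under $\widehat{\mathbb E}$, the components in $\Lambda^\perp$ have the tilted law. Given these, $(h,Y)$ and $(h',Y')$ are independent. Since $\mu$ and $u\vee h$ are traceless,

$$\begin{aligned}\langle w,w'\rangle={}&\rho\,(a^2n+\langle\mu,\mu'\rangle)+\langle\lambda,\nu'\rangle\langle\mu,u'\vee h'\rangle\\&+\langle\nu,\lambda'\rangle\langle u\vee h,\mu'\rangle\pm\rho\,\langle u\vee h,u'\vee h'\rangle.\end{aligned} \tag{8}$$

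### C. The two kernels are nearly independent

Let $R=\sum_jv_jv_j^*$, summed over a real orthonormal basis of $K_+$. As a real operator, $R$ is the sum of the projections on $K_+$ and $\mathsf iK_+$. Define

$$\Phi=\operatorname{tr}RR'\le2(k+1),\qquad \psi=u'^*Ru'+u^*R'u\le4.$$

**Lemma 6.** *Fix $\delta>0$. The following hold under $\widehat{\mathbb E}$, uniformly in $q\le1-\delta$.*

1. *$\widehat{\mathbb E}\psi\le Ck/n$, and $\widehat{\mathbb E}e^{Lk\psi}=O(1)$ for each fixed $L$.*
2. *$\widehat{\mathbb P}(\Phi>t)\le\exp(Cq^2n\log n-\gamma nt)$ for $t\ge C$.*
3. *If $q\le n^{-0.4}$, then $\Phi\to\kappa^2$ in probability. Also $\xi^*R'\xi\to0$ in probability for every unit vector $\xi$ determined by $(K_+,h,Y)$.*

*Proof.* Write $u'=qu+\sqrt{1-q^2}\,e$. Consider the matrices that define $K_+$ and $K'_+$. Their restrictions $G,G'$ to $W$ are standard Gaussian with entrywise correlation $r=\theta q$. These restrictions are independent of the remaining two columns of each matrix.

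The first matrix, taken alone, has independent entries. Their variance is one except in the column $e$, where it is

$$1-\frac{2\theta^2q^2(1-q^2)}{1-\theta^2q^4}\ge\frac{1-q^2}{1+q^2}.$$

So $K_+$ is a uniform subspace stretched along $e$ by a bounded factor. Consequently $u'^*Ru'$ is at most a constant times a sum of two $\operatorname{Beta}(\frac{k+1}2,\frac{2n-k-3}2)$ variables. The same holds for the second copy. Since $k^2=O(n)$, part 1 follows.

Next let $K_0=\ker G$ and $K_0'=\ker G'$, both of dimension $j=k-1$. Define $R_0,R_0',\Phi_0$ from them. The difference $R-R_0$ is a sum of two matrices $\xi\xi^*$ with $\|\xi\|=1$, so $0\le\Phi-\Phi_0\le8$.

Condition on $K_0$. On its real orthogonal complement, $G$ is a square matrix. By comparison of Wishart densities, this matrix has density $g\propto|\det|^j$ relative to the Gaussian law. Its second moment is

$$\|g\|_2^2=\prod_{i=1}^{p_0-2}\frac{\Gamma(i/2+j)\,\Gamma(i/2)}{\Gamma((i+j)/2)^2}\le e^{Cj^2\log n}.$$

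Let $T$ multiply $K_0$ by $(1-r^2)^{-1/2}$ and fix its complement. The density of $G'T$ is the Ornstein–Uhlenbeck smoothing of $g$ with correlation $r$. By hypercontractivity [21] and interpolation, its $L^2$ norm is at most

$$\|g\|_{1+r^2}\le\|g\|_2^{2r^2}\le e^{Cq^2n\log n}.$$

Let $V''$ be an orthonormal basis of $\ker(G'T)$, and put $X=\|R_0^{1/2}V''\|_F$. For a uniform subspace, $X$ is a $\sqrt2$-Lipschitz function with $\mathbb EX^2=j^2/(n-2)\to\kappa^2$. Concentration on the orthogonal group and Cauchy–Schwarz give

$$\widehat{\mathbb P}(|X-\kappa|>t)\le\exp(Cq^2n\log n-\gamma nt^2)$$

for $t$ bounded away from zero. Now $K_0'=T\ker(G'T)$, and $R_0$ dominates the projection on $K_0$. Hence $\sqrt{\Phi_0}\le CX$, and $\sqrt{\Phi_0}=(1+O(q^2))X$ for small $q$. This proves part 2, and shows that $\Phi_0\to\kappa^2$ in part 3.

Finally, let $\xi_W$ be the projection of $\xi$ on $W$. For small $q$,

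$$\xi^*R'\xi\le2\xi_W^*R'\xi_W+C\psi.$$

Condition on the columns outside $W$, and on the independent randomness used to draw $h$ and $Y$. Then $\xi_W$ is a function of $G$. The compression of $R'$ to $W$ is a function of $G'$. By unitary invariance its mean is a scalar matrix of norm at most $(k+1)/(n-2)$.

Gebelein's inequality [21] says that functions of $G$ and of $G'$ have correlation at most $r$. Applied entrywise, it gives

$$\widehat{\mathbb E}\,\xi_W^*R'\xi_W\le\frac{k+1}{n-2}+r\sqrt{2k+2}\to0.$$

This proves the last claim. Applying it to the vectors in $R-R_0$, and symmetrically to those in $R'-R'_0$, gives $\Phi-\Phi_0\to0$. ∎

### D. Pairs with appreciable overlap

Fix a small $\delta>0$. The space $\mathcal H$ contains

$$\lambda\otimes\big(u\vee W\ \oplus\ \operatorname{Sym}(K\cap W)\big)$$

with codimension $O(k)$. The second summand is omitted if $K$ is not good.

The spaces $\lambda\otimes(u\vee W)$ and $\lambda'\otimes(u'\vee W)$ have $2n-4$ principal cosines, all equal to $q|\rho|$. Both are orthogonal to the tuples of matrices supported on $W$. By (2), the projection on $\operatorname{Sym}K$ is dominated by $X\mapsto2RXR$ when $K$ is good. The squared cosines between the two second summands therefore sum to at most $4\Phi^2\le Ck\Phi$. Lemma 5 yields

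$$D(\mathcal H,\mathcal H')\le(1-\theta^2q^2\rho^2)^{-(n-2)}\,e^{Ck(1+\Phi)\log n}. \tag{9}$$

The variables $q^2$ and $\rho$ are independent. Their densities are $(n-1)(1-q^2)^{n-2}$ and at most $C\sqrt n\,(1-\rho^2)^{n-2-k/2}$. Multiply these by the explicit powers in (7) and (9). By (5) and the assumption on $p$, the product is at most

$$n^{O(k)}e^{o(n)q^4}F(q,\rho)^{n-k},\qquad F(q,\rho)=\frac{1-\rho^2}{(1+q^2)(1-q^2\rho^2)}. \tag{10}$$

*The region $\max(q,|\rho|)>1-\delta$.* Here $F\le\frac12+O(\sqrt\delta)$, as one sees by separating the cases $q>1-\sqrt\delta$ and $q\le1-\sqrt\delta$.

Use (6) to replace $Q_{\omega'}$ by $\bar Q_{\omega'}$. In applying Lemma 5 we may then omit $\operatorname{Sym}K'$ and $u'\vee K'_+$ from $\mathcal H'$, and take $w'=a\lambda'\otimes I$. So (9) holds without $\Phi$, and $\langle w,w'\rangle=o(1)$. The contribution of this region to $\mathbb EZ^2$ is at most

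$$\exp\big(-n(\Sigma(\kappa)-O(\sqrt\delta)-o(1))\big). \tag{11}$$

This is where $\kappa<\kappa_*$ is used.

*The region $\max(q,|\rho|)\le1-\delta$, $q^2+\rho^2>n^{-0.4}$.* Since $\|Y\|,\|Y'\|\le7\sqrt k$, we have

$$|\langle\mu,\mu'\rangle|\le Ck(1+\Phi),\qquad \|\mu u'\|^2+\|\mu'u\|^2\le C(1+k\psi). \tag{12}$$

The last three terms of (8) sum to at most $C\sqrt k(\|h\|+\|h'\|)+(1-\delta)\|h\|\|h'\|$. The exponential of this quantity has conditional mean $e^{O(k)}$ given the kernels. By Lemma 6(2),

$$\widehat{\mathbb E}e^{Ck\Phi\log n}\le e^{O(k\log^2n)}.$$

In this region $F\le e^{-\gamma(q^2+\rho^2)}$. By (10), its contribution is at most $\exp(C\sqrt n\log^2n-\gamma n^{0.6})=o(1)$.

### E. Pairs with small overlap

It remains to treat $q^2+\rho^2\le n^{-0.4}$. We need a finer bound on $D$.

For positive semidefinite $P,Q$, let $P\circ Q$ be the positive operator $X\mapsto PXQ+QXP$ on $\mathbf H_n$. Then

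$$\operatorname{tr}\big((P\circ Q)(P'\circ Q')\big)=2\operatorname{tr}(PP')\operatorname{tr}(QQ')+2\operatorname{tr}(PQ')\operatorname{tr}(QP').$$

Put $U=uu^*$, and let $\Pi_I$ be the projection on $\mathbb RI$. The identity is nearly orthogonal to the other generators of $\mathcal L$, since its projection on their span has squared norm $O(k)$. So the projection on $\mathcal L$ is dominated by $C(U\circ I+R\circ R+\Pi_I)$. The projection on $\mathbb RU\oplus u\vee K_+$ is dominated by $U\circ(U+R)$.

Expanding, and using $|\langle\nu,\nu'\rangle|=|\rho|$, we find that the projections on $\mathcal H$ and $\mathcal H'$ satisfy

$$\operatorname{tr}\Pi\Pi'\le C\Big[\rho^2(nq^2+1+k\psi+\Phi^2)+kq^2+\psi(1+\Phi)+\frac1n\Big]. \tag{13}$$

Draw $\omega,\omega'$ uniformly and the remaining variables from $\widehat{\mathbb E}$. Define

$$\Xi=(1-\theta^2q^4)^{-(p-2)/2}\,D\,e^{\theta\langle w,w'\rangle}\,1\{q^2+\rho^2\le n^{-0.4}\}.$$

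We show that $\Xi\to1$ in probability and that $\mathbb E\Xi^2=O(1)$. Together these give $\mathbb E\Xi\to1$.

*Convergence in probability.* We have $q,\rho,\psi=O_{\mathbb P}(n^{-1/2})$ and $\Phi=O_{\mathbb P}(1)$. By (13) and Lemma 5, the first two factors of $\Xi$ tend to one.

The last term of (8) is conditionally centered Gaussian, with variance at most $\rho^2\|h\|^2\to0$. The variable $\langle\mu,u'\vee h'\rangle$ is conditionally centered Gaussian, with variance at most $2(\mu u')^*R'(\mu u')$. This tends to zero by (12) and Lemma 6(3). The third term of (8) is symmetric to this one.

For the first term we may assume that both kernels are good. Direct expansion gives

$$\langle\mu,\mu'\rangle=\operatorname{tr}(VYV^*V'Y'V'^*)-\frac{\operatorname{tr}Y\operatorname{tr}Y'}n+O(1).$$

The law of $Y$ is orthogonally invariant and $\|Y\|_F\le7k$. So for each fixed real $P\succeq0$, the difference $\langle Y,P\rangle-k^{-1}\operatorname{tr}Y\operatorname{tr}P$ has second moment $O((\operatorname{tr}P)^2)$. Applying this to $Y$ and then to $Y'$, we get

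$$\operatorname{tr}(VYV^*V'Y'V'^*)=\frac{\operatorname{tr}Y\operatorname{tr}Y'}{k^2}\operatorname{tr}(VV^*V'V'^*)+O_{\mathbb P}(\sqrt k).$$

Since $R-VV^*=hh^*/\|h\|^2$, Lemma 6(3) gives $\operatorname{tr}(VV^*V'V'^*)=k^2/n+o_{\mathbb P}(1)$. The leading terms cancel. As $\operatorname{tr}Y\operatorname{tr}Y'=O(k^3)$, we conclude that $\langle\mu,\mu'\rangle=o_{\mathbb P}(k)$. Hence $\rho\langle\mu,\mu'\rangle\to0$.

*The second moment of $\Xi$.* Let $C_0$ be a large constant, and let $\mathcal G$ denote the sum of the last three terms of (8). On $\{\Phi\le C_0\}$, (12) and (13) give

$$\log\Xi\le o(n)(q^2+\rho^2)+C(1+\sqrt n\,|\rho|+\psi\log n)+\theta\mathcal G.$$

The first two terms of $\mathcal G$ have bounded exponential moments of each fixed order, by (12) and Lemma 6(1). The third is at most $|\rho|(\|h\|^2+\|h'\|^2)/2$, so its exponential moments are $e^{O(k|\rho|)}$. By Hölder's inequality,

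$$\widehat{\mathbb E}[\Xi^2;\ \Phi\le C_0]\le C\exp\big(o(n)(q^2+\rho^2)+C\sqrt n\,|\rho|\big).$$

The right side has bounded mean over $(q,\rho)$.

On $\{\Phi>C_0\}$ we have $\log\Xi\le o(n)+Ck\Phi\log n+\theta\mathcal G$. Lemma 6(2) gives $\widehat{\mathbb P}(\Phi>t)\le e^{-\gamma nt}$ for $t\ge C_0$, so this event contributes $o(1)$.

### F. Conclusion of the proof

The three regions give $\mathbb EZ^2\le1+o(1)$. Since $\mathbb EZ=1$, we have $Z\to1$ in $L^2$. Define

$$\zeta(du)=\mathbb E_\lambda[Z_{u,\lambda}(B)]\ 1\{u\text{ is a trap of }B\}\,du,$$

where $du$ is the uniform probability measure.

The mass of $\zeta$ is at most $Z$. The expected difference is the probability that the planted vector is not a trap, which is $o(1)$. So the mass tends to one in probability.

Part D shows that $\mathbb E\,\zeta^{\otimes2}\{q>n^{-0.2}\}=o(1)$, and that $\mathbb E\,\zeta^{\otimes2}\{q>1-\delta\}$ is at most (11). Markov's inequality gives both required bounds when $\delta$ is small. The construction of $\zeta$ commutes with unitary conjugation, so the resulting event is invariant. ∎

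## Appendix C: A Barrier in the Identifiable Range

We prove Lemma 3. Let $\alpha=m/(2n)\in[1.95,4]$. Choose constants from a row of the following table whose range contains $\alpha$.

| Range $[\alpha_-,\alpha_+]$ | $\eta$ | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|---|
| $[1.95,\ 3]$ | 0.023 | 0.200 | 0.015 | 0.545 |
| $[3,\ 24/7]$ | 0.053 | 0.290 | 0.040 | 0.500 |
| $[24/7,\ 4]$ | 0.082 | 0.335 | 0.075 | 0.460 |

### A. Planting a near collision

For an orthonormal pair $(x,z)$, put $E=(zz^*-xx^*)/\sqrt2$. Let $Q_{x,z}$ be the law obtained from the GUE law by reducing the variance of each $\langle A_i,E\rangle$ to $\eta$. Let $Q$ be its average over a uniform pair. A Gaussian integral gives

$$\mathbb E\Big(\frac{dQ}{d\mathbb P}\Big)^2=\mathbb E\big(1-(1-\eta)^2\langle E,E'\rangle^2\big)^{-\alpha n}.$$

The $2\times2$ overlap matrix $O$ of two uniform pairs has density at most $Cn^4\det(I-OO^*)^{n-4}$. With $t=\|O\|_F^2/2$, we have $|\langle E,E'\rangle|\le t$ and $\det(I-OO^*)\le(1-t)^2$. The second moment is therefore $O(n^4)$, provided that

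$$L(2/\alpha_+)\le(1-\eta)^{-2},\qquad L(\beta)=\sup_{0<t\le1}\frac{t^2}{1-(1-t)^\beta}. \tag{14}$$

Substituting $1-t=y^2$ gives $L(1/2)=\max_y(1-y)(1+y)^2=32/27$. Substituting $1-t=y^3$ gives

$$L(2/3)=1+\max_y\,y^2\Big(1-2y+\frac{y^2(1-y)}{1+y}\Big)\le1+\max_y\,y^2(1-1.8y)<1.046.$$

The function $L$ is log-convex, so $L(7/12)<1.114$. Thus (14) holds in all three rows.

### B. The barrier under the planted law

Work under $Q_{x,z}$. With probability $1-o(1)$,

$$\|\mathcal M_A(x)-\mathcal M_A(z)\|=\sqrt{2n}\,\big(\sqrt{2\alpha\eta}+o(1)\big).$$

Write a point with $|x^*y|^2=\|y\|^2/2$ as $y=y_1x+y_2z+w$, where $w\in\{x,z\}^\perp$. Put $s=|y_1|^2$ and $t=\|w\|^2$. Then $|y_2|^2=s-t$ and $0\le t\le s$. The coordinates of $\mathcal M_A(y)-\mathcal M_A(z)$ are independent, with variance

$$\sigma^2=\tfrac12(1+t-2s)^2+\tfrac\eta2(1+t)^2+2s^2+t(2s-t).$$

Gordon's theorem [22] says the following. If $\mathcal X$ is a set of vectors of norm $\sigma$ and $G$ is a standard Gaussian matrix with $m$ rows, then $\mathbb E\min_{X\in\mathcal X}\|GX\|$ is at least $\sigma\sqrt{m-1}$ minus the Gaussian width of $\mathcal X$.

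Fix $y_1,y_2,t$ and let $w$ vary over its sphere. The map $w\mapsto yy^*$ is $\sqrt2\|y\|$-Lipschitz there, and $\|y\|^2=2s$. By the Sudakov–Fernique inequality, the relevant width is at most $2\sqrt{st}\sqrt{2n}$. Gordon's theorem and concentration give

$$\|\mathcal M_A(y)-\mathcal M_A(z)\|\ge\sqrt{2n}\,\big(\sqrt\alpha\,\sigma-2\sqrt{st}-o(1)(1+s)\big)$$

with probability $1-o(1)$.

This bound is also uniform in $y_1,y_2,t$. After division by $1+\|y\|^2$, these parameters range over a bounded set of fixed dimension, so a finite net suffices. The error is controlled by the standard bound $\|(\langle A_i,X\rangle)_i\|\le C\sqrt n\|X\|_F$ for all $X$ of rank at most four.

Each row of the table satisfies $2b_1^2+2b_2^2/\eta+3b_3^2\le1$. Since $t(2s-t)\ge st$, Cauchy–Schwarz gives

$$\sigma\ge b_1(1+t-2s)+b_2(1+t)+2b_3s+b_3\sqrt{st}.$$

With $\xi=\sqrt{t/s}\in[0,1]$, it follows that

$$\sigma-2\sqrt{st/\alpha}\ \ge\ b_1+b_2+s\Big[(b_1+b_2)\xi^2-\Big(\frac2{\sqrt{\alpha_-}}-b_3\Big)\xi+2(b_3-b_1)\Big].$$

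In every row $b_1+b_2>\sqrt{2\eta}$. In the three rows, the bracket is at least

$$0.215\xi^2-0.888\xi+0.69,\qquad 0.33\xi^2-0.655\xi+0.42,\qquad 0.41\xi^2-0.621\xi+0.25,$$

respectively. The first polynomial decreases on $[0,1]$ to the value $0.017$. The other two have negative discriminant. So all three are positive on $[0,1]$.

### C. Transfer to the Gaussian law

Define

$$\Gamma(A)=\sup_{x,z}\ \inf_{|x^*y|^2=\|y\|^2/2}\frac{\|\mathcal M_A(y)-\mathcal M_A(z)\|-\|\mathcal M_A(x)-\mathcal M_A(z)\|}{1+\|y\|^2},$$

where the supremum is over orthonormal pairs. Part B gives $Q(\Gamma\ge\gamma\sqrt n)\ge1/2$. By part A and Cauchy–Schwarz,

$$\mathbb P(\Gamma\ge\gamma\sqrt n)\ge n^{-C}.$$

The function $\Gamma$ is 3-Lipschitz in $A$. Gaussian concentration shows first that its median is at least $\gamma\sqrt n-O(\sqrt{\log n})$, and then that $\Gamma>0$ with probability at least $1-e^{-\gamma n}$. This is the assertion of Lemma 3. ∎
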